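# The Lift-and-Project Rank of Star Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rounds of lift-and-project are needed to derive a star inequality of the mixed vertex packing problem from the mixed edge inequalities. For a star with $n\ge2$ distinct weights the answer is $\Theta(\lambda+\log n)$, where $\lambda$ counts the scales that occur among the differences of the weights. This holds for all weights under the Balas–Ceria–Cornuéjols operator and the linear and semidefinite Lovász–Schrijver operators, with multiplication by the binary variables. It holds for the Sherali–Adams hierarchy if the upper bound on the continuous variable is at least twice the largest weight. A second parameter, which can be as small as $\Theta(\sqrt\lambda)$, determines the Lasserre rank up to a factor $O(\log^2 n)$. The same bounds give the number of rounds needed to reach the convex hull on every bipartite mixed conflict graph.

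KEY WORDS: mixed vertex packing, star inequalities, lift-and-project, sums of squares.

## 1 Introduction

We study the rank of the star inequalities of Atamtürk, Nemhauser and Savelsbergh [1] in the standard lift-and-project hierarchies. Their *mixed vertex packing* set is

$$
\begin{aligned}
\mathrm{MVP}=\{x\in\mathbb B^N,\ y\in\mathbb R^M:\quad x_i+x_j&\le1, &&(i,j)\in E,\\
a_{ik}x_i+y_k&\le u_k, &&(i,k)\in F,\\
0\le y_k&\le u_k, &&k\in M\},
\end{aligned}
$$

where $\mathbb B=\{0,1\}$ and $0<a_{ik}\le u_k$. Its linear relaxation is LMVP, and $G=(N\cup M,E\cup F)$ is its *mixed conflict graph*.

Fix a continuous vertex $k$ and $n\ge 2$ of its neighbors with distinct weights $0<a_1<\dots<a_n$. Put $u=u_k$, $z=u-y_k$, $a_0=0$ and $\Delta_j=a_j-a_{j-1}$. The constraints on these variables include

$$P=\{(x,z)\in[0,1]^n\times[0,u]:\ z\ge a_jx_j,\ j=1,\dots,n\},$$

and the corresponding *star inequality* is

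$$z\ \ge\ s(x):=\sum_{j=1}^n\Delta_jx_j. \tag{1}$$

Star inequalities and bounds describe $conv(\mathrm{MVP})$ when $E=\emptyset$ [1, Theorem 3.6].

For ordinary vertex packing, the lift-and-project rank of an inequality is a standard measure of its difficulty. Bipartite graphs have rank zero, and one semidefinite round yields all clique and odd cycle inequalities [15]. In the mixed problem the question is nontrivial already when $G$ is a star, and the answer depends on the weights. Two parameters govern it. The first is

$$\lambda=\max_{1\le i<n}L_i,\qquad L_i=\sum_{j>i}\frac{\Delta_j}{a_j-a_i}.$$

Up to a constant factor, $L_i$ is the number of intervals $[2^t,2^{t+1})$ that contain a difference $a_j-a_i$. The second parameter, $\gamma$, is the largest $m$ for which there are indices $1\le j_0<\dots<j_m$ with

$$a_{j_t}-a_{j_0}\ \ge\ 2^m\,(a_{j_{t-1}}-a_{j_0}),\qquad t=1,\dots,m. \tag{2}$$

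We prove the following about the rank of (1) with respect to $P$.

- For the Balas–Ceria–Cornuéjols operator BCC and the Lovász–Schrijver operators LS and LS$_+$, the rank is $\Theta(\lambda+\log n)$ for all data.
- The Sherali–Adams (SA) rank lies between $\lambda$ and $O(\lambda+\log n)$. It is $\Theta(\lambda+\log n)$ if $u\ge2a_n$, and some such hypothesis is needed.
- The Lasserre (Las) rank lies between $\Omega(\gamma)$ and $O(\gamma\log^2n)$ for all data. It is also $\Omega(\log n)$ if $u\ge 2a_n$.

Table 1 shows that the hierarchies behave quite differently.

| $a_j$ | $u$ | $\lambda$ | $\gamma$ | BCC, LS, LS$_+$ | SA | Las |
|---|---|---|---|---|---|---|
| $j$ | $2n$ | $\Theta(\log n)$ | $\Theta(\sqrt{\log n})$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $2^j$ | any | $\Theta(n)$ | $\Theta(\sqrt n)$ | $\Theta(n)$ | $\Theta(n)$ | $\Omega(\sqrt n)$, $O(\sqrt n\log^2n)$ |
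| $2^{nj}$ | any | $\Theta(n)$ | $n-1$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $1-2^{-j}$ | $1$ | $<2$ | $1$ | $\Theta(\log n)$ | $\le4$ | $\le4$ |

Table 1: Ranks of the star inequality for four weight sequences.

**Example.** Section 3.2 of [1] considers the weights $1,2,5,7$ with $u=10$. Inequality (1) reads $x_1+x_2+3x_3+2x_4+y\le10$, and $\lambda=L_1=1+\frac34+\frac13=\frac{25}{12}$. We will see that its rank is exactly three for BCC, LS, LS$_+$ and SA.

The closest earlier results concern the mixing inequalities of Günlük and Pochet [9], which are the counterpart of (1) for general integer variables. Dash and Günlük [7] bound their MIR rank by $n$, and Dey [8] proves a lower bound of $\lceil\log_2(n+1)\rceil$ on their split rank. Neither bound depends on the weights, and we know of no earlier analysis of (1) in the hierarchies above. A quadratic advantage of sums of squares is known for a symmetric knapsack constraint, where the LS and SA ranks are linear [6, 13] and the Lasserre rank is $\Theta(\sqrt n)$ [10]; see also [11]. We borrow tools from that literature and from quantum search, and credit them where they are used.

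Section 2 defines the relaxations. Sections 3, 4 and 5 treat the three operators, the Sherali–Adams hierarchy and the Lasserre hierarchy, respectively. Section 6 passes from one star to bipartite conflict graphs, and Section 7 lists what remains open.

Throughout, $\log$ has base 2 and all implied constants are absolute. We write $e_j$ for a unit vector and $v^i=e_1+\dots+e_i$, so that $s(v^i)=a_i$. We set $x_0=1$ and

$$g_0=z,\qquad g_j=z-a_jx_j\quad(1\le j\le n),\qquad g_{n+1}=u-z.$$

A *conjunction* is a product of literals $x_j$ and $1-x_j$.

## 2 Relaxations and certificates

Let $K$ be a compact convex set of points $p=(x,y)$, where $0\le x\le1$ and $x$ is required to be binary. A point $p$ belongs to BCC$(K)$ [2] if, for every $j$,

$$p=(1-x_j)p^{j,0}+x_jp^{j,1},$$

where $p^{j,b}\in K$ has $j$th binary coordinate $b$. A term with weight zero is omitted. Let $Y$ be the matrix whose $j$th column is $x_j$ times the binary part of $p^{j,1}$. The operator LS requires in addition that $Y$ be symmetric, and LS$_+$ also requires that $Y-xx^T$ be positive semidefinite [15].

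For the other two hierarchies, regard polynomials as functions of binary $x$ and real $y$. A linear functional $\mathcal L$ on them with $\mathcal L(1)=1$ defines the point $(\mathcal Lx,\mathcal Ly)$. Let $g\ge0$ range over the defining inequalities, including the bounds.

- Level $r$ of SA [17] requires $\mathcal L(Jg)\ge0$ for all conjunctions $J$ of at most $r$ literals.
- Level $r$ of Las [12] requires $\mathcal L(h^2g)\ge0$ for $\deg h\le r$, and $\mathcal L(h^2)\ge0$ for $\deg h\le r+1$. Here $h$ may involve all variables.

The *rank* of an inequality is the first round or level at which it is valid. The rank of a formulation is the first at which the convex hull is reached. Level zero is the linear relaxation in every case.

Suppose $\mathcal L$ satisfies level $r\ge1$ of SA. Then $f\mapsto\mathcal L(x_jf)/\mathcal L(x_j)$ satisfies level $r-1$, and likewise with $1-x_j$. If a denominator vanishes, the bounds force the corresponding numerators of all variables to vanish. By induction, the point of $\mathcal L$ survives $r$ rounds of LS. It survives $r$ rounds of LS$_+$ if $\mathcal L$ is also nonnegative on every nonnegative function of $x$ alone. Since $J=J^2$, we obtain the familiar relations [13]

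$$\mathrm{rank}_{\rm Las}\le\mathrm{rank}_{\rm SA}\le\mathrm{rank}_{\rm LS}\le\mathrm{rank}_{\rm BCC},\qquad \mathrm{rank}_{\rm LS_+}\le\mathrm{rank}_{\rm LS}. \tag{3}$$

A *certificate of degree $d$ on* $\Omega\subseteq\mathbb B^n$ is an identity

$$z-s(x)=\sigma+\sum_{j=0}^{n+1}\sigma_jg_j\qquad\text{on }\Omega\times\mathbb R, \tag{4}$$

in which $\sigma$ and the $\sigma_j$ are polynomials in $(x,z)$ that are nonnegative on $\Omega\times\mathbb R$, and $\deg\sigma_j\le d$.

**Proposition 2.1**

1. *If (1) has SA rank or LS$_+$ rank at most $r$, then it has a certificate on $\mathbb B^n$ in which each $\sigma_j$ is a nonnegative combination of conjunctions of at most $r$ literals.*
2. *If (1) has Lasserre rank at most $r$, and $\max_ja_jx_j<u$ for all $x\in\Omega$, then it has a certificate of degree $2r$ on $\Omega$.*

*Proof.* For part 1, consider the functionals on functions affine in $z$ that satisfy level $r$ of SA and are nonnegative on all nonnegative functions of $x$. They form a nonempty polyhedron. By the discussion above, each of them has $\mathcal L(z-s)\ge0$. Farkas' lemma gives (4).

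For part 2, let $C$ be the cone generated by the polynomials $h^2g$ and $h^2$ of level $r$. If $z-s$ were not in the closure of $C$, some functional would be nonnegative on $C$ and negative at $z-s$. After adding a small multiple of evaluation at a feasible point, we could normalize it to $\mathcal L(1)=1$, contradicting the rank assumption.

Hence $z-s$ is a limit of right-hand sides of (4) of bounded degree, with the terms from the bounds on $x$ absorbed in $\sigma$. For $x\in\Omega$, all $g_j$ are positive on the interval $\max_ja_jx_j<z<u$. The multipliers therefore stay bounded at each point of this interval. They are polynomials of bounded degree in $z$, so a subsequence converges on $\Omega\times\mathbb R$. □

**Proposition 2.2** *Consider a certificate on $\Omega$, and let $i\ge1$ satisfy $v^i\in\Omega$ and $a_i<u$. Then $\sigma_i(v^i,a_i)=1$ and $\sigma_j(v^i,a_i)=0$ for $j\ne i$. Moreover,*

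$$\sigma_i(x,z)\,(z-a_i)\le z-s(x)\qquad\text{whenever }x\in\Omega,\ x_i=1,\ (x,z)\in P. \tag{5}$$

*Proof.* All terms of (4) are nonnegative at a feasible point, which gives (5). At $(v^i,a_i)$ the left-hand side and $g_i$ vanish, while all other $g_j$ are positive. So $\sigma$ and the $\sigma_j$ with $j\ne i$ vanish there. Being nonnegative, they also have zero derivative in $z$. Differentiating (4) gives $\sigma_i(v^i,a_i)=1$. □

We use three classical facts about real polynomials of degree $d$ in one variable [16, 18].

**(C1)** If $|f|\le1$ on an interval of length $\ell$, then $|f'|\le2d^2/\ell$ there. Also $|f|\le(2\xi)^d$ at distance $\xi\ell/2$ from its center, for $\xi\ge1$.

**(C2)** For $0<\alpha<\beta$ and $0<\eta\le\frac12$, a rescaled Chebyshev polynomial $\tau$ of degree $O(\sqrt{\beta/\alpha}\,\log(1/\eta))$ has $\tau(0)=1$, is positive, convex and decreasing on $[0,\alpha]$, and has $|\tau|\le\eta$ on $[\alpha,\beta]$.

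**(C3)** If $f\ge0$ on $[\alpha,\beta]$, then $f$ is a combination of $1$, $w-\alpha$, $\beta-w$ and $(w-\alpha)(\beta-w)$ whose coefficients are sums of squares of degree at most $d$.

## 3 The operators BCC, LS and LS$_+$

### 3.1 Lower bounds

**Theorem 3.1** *The SA rank and the LS$_+$ rank of (1) are at least $\lambda$.*

*Proof.* Suppose one of these ranks is $r$. Take the certificate of Proposition 2.1(1), and let $1\le i<n$. We have $\sigma_i(v^i)=1$. For $j>i$, inequality (5) at $(v^i+e_j,a_j)$ gives

$$1-\sigma_i(v^i+e_j)\ge\frac{\Delta_j}{a_j-a_i}.$$

A conjunction that holds at $v^i$ fails at $v^i+e_j$ only if it contains $1-x_j$, and so for at most $r$ values of $j$. The coefficients in $\sigma_i$ of the conjunctions that hold at $v^i$ sum to one. Summing over $j$ gives $r\ge L_i$. □

**Example (continued).** The rank is at least $\lceil 25/12\rceil=3$. On the other hand, (1) holds on the face $x_n=1$, and it becomes a shorter star inequality on the face $x_n=0$. Its BCC rank is therefore always at most $n-1$, which is three here.

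The next proof adapts Dey's halving argument [8].

**Theorem 3.2** *The LS$_+$ rank of (1) is at least $\log n$.*

*Proof.* For nonempty $S\subseteq\{1,\dots,n\}$, let $x^S$ be the average of the $v^i$, $i\in S$. We claim that for every $r$ there is $\varepsilon_r>0$ such that $(x^S,s(x^S)-\varepsilon)$ survives $r$ rounds whenever $|S|>2^r$ and $0\le\varepsilon\le\varepsilon_r$. The theorem follows by taking $S=\{1,\dots,n\}$.

The claim holds for $r=0$, because $a_jx^S_j<s(x^S)$ for all $j$ when $|S|\ge2$.

For $r\ge1$ put $\varepsilon_r=\varepsilon_{r-1}/2$. Given $j$, split $S$ into $S^0=\{i\in S:i<j\}$ and $S^1=S\setminus S^0$. Then $(x^S,s(x^S))$ is a convex combination of the points $(x^{S^b},s(x^{S^b}))$, which lie in the convex hull of the feasible set. The larger part has more than $2^{r-1}$ elements and weight at least $\frac12$. By induction we may lower its last coordinate by up to $2\varepsilon$, and so lower that of the combination by $\varepsilon$. The matrix $Y$ is the average of the $v^i(v^i)^T$, $i\in S$, so it meets the requirements of LS$_+$. □

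In particular, (1) is not valid for $P$, so all its ranks are positive.

### 3.2 Upper bound

For a face $\Phi$ of the cube and an affine function $f(x)$, let $\mathrm{rk}_\Phi(f)$ be the least $r$ such that $z\ge f(x)$ holds at all points of BCC$^r(P)$ with $x\in\Phi$. It does not increase on subfaces, and it obeys two rules.

- *Averaging.* If $f$ is bounded above on $\Phi$ by an average of functions $f_\tau$, then $\mathrm{rk}_\Phi(f)\le\sup_\tau\mathrm{rk}_\Phi(f_\tau)$.
- *Branching.* $\mathrm{rk}_\Phi(f)$ exceeds by at most one the largest rank of $f$ on the nonempty faces $\Phi\cap\{x_j=b\}$, $b=0,1$.

Put $X(t)=x_j$ for $a_{j-1}<t\le a_j$, and $I(\alpha,\beta)=\int_\alpha^\beta X(t)\,dt$, with $I(\alpha,\beta)=0$ if $\beta\le\alpha$. Then $s=I(0,a_n)$, and $X(t)=1$ implies $z\ge t$.

We first treat inequalities that have some slack. Let $\rho(R)$ be the supremum of

$$\mathrm{rk}_\Phi\big(\alpha-\delta+I(\alpha,\beta)\big)$$

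over all weights, all $\delta>0$, all $0\le\alpha\le\beta\le a_n$ with $\beta-\alpha\le R\delta$, and all faces $\Phi$ over which $z\ge\alpha$ holds in $P$. The function $\rho$ is nondecreasing.

We have $\rho(R)\le\lceil R\rceil$. Indeed, $I(\alpha,\beta)$ is the average over $\theta\in(0,\delta]$ of $\delta\sum_kX(\alpha+\theta+k\delta)$, where $k\ge0$ and the arguments do not exceed $\beta$. Branch on these at most $\lceil R\rceil$ variables. If all are zero, use $z\ge\alpha$. If the last one equal to one has index $k$, use $z\ge\alpha-\delta+(k+1)\delta$.

**Proposition 3.3** *Let $0\le\alpha\le\beta\le a_n$ and $A>0$. If $f\le\alpha-A$ on $\Phi$, then*

$$\mathrm{rk}_\Phi\big(f+I(\alpha,\beta)\big)\le\Big\lceil\log_{3/2}\Big(1+\frac{\beta-\alpha}{A}\Big)\Big\rceil+\max\Big\{\mathrm{rk}_\Phi(f),\ \rho\Big(\frac{2(\beta-\alpha)}A\Big)\Big\}.$$

*Proof.* We use induction on the first term, which is zero only if $\alpha=\beta$. Let $\alpha'=\min\{\alpha+A/2,\beta\}$. By averaging, we may replace $I(\alpha,\alpha')$ by $(\alpha'-\alpha)X(\tau)$ for some $\tau\in(\alpha,\alpha']$. Branch on $X(\tau)$.

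If $X(\tau)=1$, then $z\ge\alpha$ and the function is at most $\alpha-A/2+I(\alpha,\beta)$. Its rank is at most $\rho(2(\beta-\alpha)/A)$.

If $X(\tau)=0$, the function is $f+I(\alpha',\beta)$, and we are done if $\alpha'=\beta$. Otherwise $f\le\alpha'-A'$ for $A'=3A/2$. Since $1+(\beta-\alpha')/A'=\frac23\big(1+(\beta-\alpha)/A\big)$, induction applies. □

Combining this proposition with plain bisection would cost $O(\log^2R)$ rounds. We do better by opening a wide gap with a single branching step.

**Proposition 3.4** *$\rho(R)=O(\log R)$ for $R\ge2$.*

*Proof.* Scale so that $\delta=1$, and put $A=R^{1/3}$. We maintain a face over which $z\ge\alpha'$, together with a function

$$\alpha'-\delta'+I(\alpha',\beta')+I(\beta'+A,\beta). \tag{6}$$

Initially $(\alpha',\beta',\delta')=(\alpha,\beta,1)$. Suppose that $\ell=\beta'-\alpha'>9A^2$, and let $\tau$ be uniform in the middle third of $[\alpha',\beta']$.

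A point of the middle third lies in $[\tau-A,\tau]$ with probability at most $3A/\ell$. The expected length of the part of $[\tau-A,\tau]$ outside the middle third is $3A^2/(2\ell)$. Hence

$$I(\alpha',\beta')\le\frac{3A^2}{2\ell}+\mathbb E_\tau\big[I(\alpha',\tau-A)+A\,X(\tau)+I(\tau,\beta')\big].$$

Decrease $\delta'$ by $3A^2/(2\ell)$, fix $\tau$ by averaging, and branch on $X(\tau)$. If $X(\tau)=1$, the function is bounded by (6) with $\alpha'$ replaced by $\tau$. If $X(\tau)=0$, it is bounded by (6) with $\beta'$ replaced by $\tau-A$.

Each step shrinks $\ell$ to at most $2\ell/3$, so after $O(\log R)$ steps $\ell\le9A^2$. The total decrease of $\delta'$ is at most $\frac16(1+\frac23+\frac49+\cdots)=\frac12$.

At that point $f=\alpha'-\delta'+I(\alpha',\beta')$ has rank at most $\rho(18A^2)$, and $f\le\beta'$. If the last term of (6) is nonzero, apply Proposition 3.3 to it. We obtain

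$$\rho(R)\le\rho(18R^{2/3})+O(\log R).$$

For $R\ge18^4$ we have $18R^{2/3}\le R^{11/12}$, so the additive terms form a geometric series. For smaller $R$, use $\rho(R)\le\lceil R\rceil$. □

The star inequality has no slack, so we create some by branching. Let $\kappa_j=\lfloor\log\Delta_j\rfloor$. For $0\le i<j\le n$, call $j$ a *record of* $i$ if $\kappa_j>\kappa_h$ for all $i<h<j$. Let $\mathrm{rec}(i)$ be the number of records of $i$.

**Proposition 3.5** *There is a branching tree in which each leaf has an index $i\in\{0,\dots,n\}$ such that $x_i=1$ and all records of $i$ are fixed to zero. The depth of this leaf is at most $2\lceil\log(n+1)\rceil+2\,\mathrm{rec}(i)$.*

*Proof.* We maintain $p<q$ such that $x_p=1$ and all records of $q-1$ are fixed to zero. We start with $(0,n+1)$ and stop with $i=p$ when $q=p+1$.

In an iteration, let $\mu=p+\lfloor(q-p)/2\rfloor-1$. Let $j$ be the first index maximizing $\kappa_j$ over $\mu<j<q$. Then $j$ is a record of $\mu$. Let $l\le\mu$ be the least index in $[p,\mu]$ of which $j$ is a record. Branch on $x_j$.

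1. If $x_j=1$, set $p=j$.
2. If $x_j=0$, every record of $j-1$ is now zero. Indeed, any such record other than $j$ has larger $\kappa$, so it is at least $q$ and is a record of $q-1$. If $l>p$, branch also on $x_l$.
   - (a) If $l>p$ and $x_l=0$, set $q=l$. Minimality of $l$ gives $\kappa_l\ge\kappa_j$. Thus every record of $l-1$ other than $l$ exceeds $j$ and is a record of $j-1$, so the invariant holds.
   - (b) Otherwise $x_l=1$, and we set $(p,q)=(l,j)$.

Cases 1 and 2(a) replace $q-p$ by at most $\lceil(q-p)/2\rceil$. In case 2(b), $j$ is a record of every index in the new interval $[p,q)$, and hence of the final $i$. Different iterations of this kind have different $j$. Each iteration branches at most twice. □

**Theorem 3.6** *The BCC, LS and LS$_+$ ranks of (1) are $\Theta(\lambda+\log n)$.*

*Proof.* By (3) and Theorems 3.1 and 3.2, it remains to bound the BCC rank from above. Consider a leaf of the tree of Proposition 3.5, with index $i$. If $i=n$, then (1) already holds there. Otherwise put $b_j=a_j-a_i$.

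Call $j>i$ a *jump* if $\Delta_j\ge2b_{j-1}$. The index $i+1$ is a jump, and every jump is a record of $i$. Cut $\{i+1,\dots,n\}$ into segments $[j,e]$, starting a new segment at each jump, and put

$$V=\sum_{[j,e]}\big(1+\ln(b_e/\Delta_j)\big).$$

A jump $j$ has $\Delta_j/b_j\ge\frac23$, so $1+\ln(b_j/\Delta_j)\le3\Delta_j/b_j$. Any other index $h$ has $b_h<3b_{h-1}$, so $\ln(b_h/b_{h-1})\le3\Delta_h/b_h$. Therefore $V\le3L_i\le6\lambda$, where for $i=0$ we use $L_0\le1+L_1\le2\lambda$.

The records of $i$ in a segment $[j,e]$ have distinct values of $\kappa$ between $\kappa_j$ and $\log b_e$. Hence $\mathrm{rec}(i)=O(V)$, and the leaf has depth $O(\lambda+\log n)$.

All jumps are zero at the leaf, so there

$$s\le a_i+\sum_{[j,e]}I(a_j,a_e).$$

The constant $a_i$ has rank zero. Add the segments one at a time, from left to right. The sum preceding $[j,e]$ is at most $a_j-\Delta_j$, so Proposition 3.3 applies with $A=\Delta_j$. The logarithmic terms add up to $O(V)$. Each term $\rho(2b_e/\Delta_j)$ is $O(V)$ by Proposition 3.4, and these terms enter only through a maximum. Thus $s$ has rank $O(V)=O(\lambda)$ at the leaf. □

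## 4 The Sherali–Adams hierarchy

Theorems 3.1 and 3.6 place the SA rank between $\lambda$ and $O(\lambda+\log n)$. To obtain the logarithmic lower bound, we show that the multipliers in a certificate must oscillate along the chain $v^1,\dots,v^n$. Degree bounds of this kind are familiar from ordered search [4, 5]. The bounds proved there lose more than a constant factor, so we prove the version that we need.

**Proposition 4.1** *Let $f$ be a real polynomial of degree at most $d$ with $|f|\le1$ on $\mathbb B^n$, and let $n\le2^h$. Then*

$$\sum_{j=1}^n|f(v^j)-f(v^{j-1})|\le28^d(4/3)^h.$$

*Proof.* We may take $f$ multilinear, so that $|f|\le1$ on $[0,1]^n$, and we may take $n=2^h$.

First, $|f(x)|\le7^d$ for complex $x$ with all $|x_j|\le1$. To see this, write $x_j=\frac12+\frac14(7\alpha_j+\bar\alpha_j/7)$ with $|\alpha_j|\le1$. Then

$$\omega^df\Big(\big(\tfrac12+\tfrac14(\omega\alpha_j+\bar\alpha_j/\omega)\big)_j\Big)$$

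is a polynomial in $\omega$ of degree at most $2d$ that is bounded by one on the unit circle. It is therefore bounded by $7^{2d}$ at $\omega=7$.

Label the variables by $h$-bit strings in increasing order. Consider a monomial whose last variable is $j$. Its *type* is the vector $t$, where $t_\ell$ counts its other variables whose first bit differing from $j$ is bit $\ell$. There are at most $\binom{d+h}h\le4^d(4/3)^h$ types. Let $c_{j,t}$ be the sum of the coefficients of the monomials with last variable $j$ and type $t$. Since $f(v^j)-f(v^{j-1})=\sum_tc_{j,t}$, it suffices to prove $\sum_j|c_{j,t}|\le7^d$ for each $t$.

Let $A=\{\ell:t_\ell>0\}$, and let $S$ be the set of strings with a one in every position of $A$. The last variable of a monomial of type $t$ lies in $S$. For $i\notin S$, the *stem* of $i$ is its prefix ending at the first position of $A$ where it has a zero. For $j\in S$ and $\ell\in A$, let $j^\ell$ consist of the first $\ell-1$ bits of $j$ followed by a zero. A string first differs from $j$ at $\ell$ exactly when its stem is $j^\ell$.

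Choose $\omega$, and $\theta_b$ for each stem $b$, independently and uniformly on the unit circle. Set

$$x_i=\theta_{\mathrm{stem}(i)}\quad(i\notin S),\qquad x_j=\pm\,\omega\prod_{\ell\in A}\theta_{j^\ell}^{-t_\ell}\quad(j\in S),$$

using the sign of $c_{j,t}$. A monomial contributes to $\mathbb E[\omega^{-1}f(x)]$ exactly when it consists of one variable $j\in S$ and $t_\ell$ variables with stem $j^\ell$ for each $\ell\in A$. These are the monomials of type $t$. The expectation thus equals $\sum_j|c_{j,t}|$, and it is at most $7^d$. □

**Theorem 4.2** *If $u\ge2a_n$, then the SA rank of (1) is $\Theta(\lambda+\log n)$ and its Lasserre rank is $\Omega(\log n)$.*

*Proof.* By Proposition 2.1, it suffices to show that a certificate on $\mathbb B^n$ has degree $d\ge\frac1{15}\log n-1$. Scale so that $a_n=1$.

For $\frac54\le z\le\frac74$, every $g_j$ is at least $\frac14$, so (4) gives $\sum_j\sigma_j\le7$. By (C1), the polynomial $\sum_{j=1}^n(-1)^j\sigma_j(x,z)$ has absolute value at most $7\cdot12^d$ for $0\le z\le1$.

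Substituting $z=s(x)$ gives a polynomial $f(x)$ of degree at most $d$ with the same bound on $\mathbb B^n$. Proposition 2.2 shows that $f(v^i)=(-1)^i$ for $i\ge1$. With $h=\lceil\log n\rceil$, Proposition 4.1 gives

$$2^h\le2(n-1)\le7\cdot336^d(4/3)^h,$$

and the bound on $d$ follows. □

The hypothesis on $u$ cannot be dropped.

**Example.** Let $u=1$ and $a_j=1-2^{-j}$. Put $x_{n+1}=0$, and for $0\le j\le n$ put $D_j=x_j(1-x_{j+1})$ and $U_j=(1-x_j)x_{j+1}$. Define

$$\sigma_j=D_j\Big(1-\sum_{k>j}2^{j-k}U_k\Big),\qquad \sigma_{n+1}=\sum_kU_k\Big(1-\sum_{j<k}2^{j-k}D_j\Big).$$

Each is a nonnegative combination of conjunctions of at most four literals. With $y=1-z$, we have $x_jg_j=x_j(2^{-j}-y)$ and $z-s=\sum_j2^{-j}(D_j-U_j)-y$. Also $\sigma_{n+1}=\sum_{j\le n}\sigma_j-1$ and $U_k\sum_{j<k}(D_j-U_j)=U_k$. These identities give

$$z-s=\sum_{j=0}^{n+1}\sigma_jg_j+\sum_{j<k}2^{-k}U_jU_k.$$

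So the SA rank is at most four, although the LS$_+$ rank is at least $\log n$.

## 5 The Lasserre hierarchy

### 5.1 Lower bound

**Theorem 5.1** *The Lasserre rank of (1) is at least $(\gamma-5)/2$.*

*Proof.* Let $m=\gamma\ge6$ and $m'=m-5$. Take indices as in (2), and put $i=j_0$, $B=a_{j_m}-a_i$ and $\beta_t=(a_{j_t}-a_i)/B$. Then $\beta_{t-1}\le2^{-m}\beta_t$, and so $\beta_t\le2^{-5m}$ for $t\le m'$.

For $\xi\in\mathbb B^{m'}$, let $x(\xi)$ equal one in positions up to $i$, equal $\xi_t$ in positions $j_{t-1}<j\le j_t$ for $t\le m'$, and equal zero elsewhere. Proposition 2.1(2) applies to the set $\Omega$ of these points. Suppose there is a certificate on $\Omega$ of degree $d<m'$, and put

$$q_\xi(\zeta)=\sigma_i\big(x(\xi),\,a_i+B\zeta\big).$$

By (5), $0\le q_\xi\le1$ on $[\frac12,1]$. By (C1), on $[0,1]$ we have $|q_\xi|\le6^d$ and $|q'_\xi|\le2d^26^d\le2\cdot16^m$.

Proposition 2.2 gives $q_0(0)=1$. If $\xi\ne0$ has its last one in position $t$, then $s(x(\xi))\ge a_i+B(\beta_t-\beta_{t-1})$. So (5) gives $q_\xi(\beta_t)\le\beta_{t-1}/\beta_t\le2^{-m}$, and

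$$0\le q_\xi(0)\le2^{-m}+2\cdot16^m\,2^{-5m}=3\cdot2^{-m}.$$

It follows that $\sum_\xi(-1)^{|\xi|}q_\xi(0)\ge1-3\cdot2^{m'-m}>0$. But $q_\xi(0)$ is a polynomial in $\xi$ of degree less than $m'$, so this sum is zero. Every certificate on $\Omega$ therefore has degree at least $m'$. □

### 5.2 Upper bound

For polynomials in $x$, write $f\preceq g$ *in degree $D$* if $g-f$ agrees on $\mathbb B^n$ with a sum of squares of polynomials of degree at most $D$. Literals are squares. Multiplying such a relation by a sum of squares adds the degrees. By (C3), if $W=\alpha+\sum_jw_jx_j$ with $w_j\ge0$, and $\varphi\ge0$ on $[\alpha,\alpha+\sum_jw_j]$, then $\varphi(W)\succeq0$ in degree $O(1+\deg\varphi)$.

We first construct an approximate test of whether a set of variables vanishes. The polynomial follows the small-error search algorithm of Buhrman, Cleve, de Wolf and Zalka [3]. The use of falling factorials to certify it follows [10, 14].

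**Proposition 5.2** *Let $S$ be a set of $\nu\ge1$ indices and $t$ a positive integer. There are $p,q_h\succeq0$ such that $p+\sum_{h\in S}q_hx_h=1$ and $x_hp\preceq2^{-t}$ for all $h\in S$, all in degree $O(\sqrt{\nu t})$. In degree $O(\nu)$ one can have $x_hp=0$.*

*Proof.* The product $\prod_{h\in S}(1-x_h)$ proves the last assertion, so assume $t<\nu$. Let $T_d$ be the Chebyshev polynomial of degree $d$, put $d_k=\lceil\sqrt{\nu/k}\,\rceil$, and let

$$Q(w)=\prod_{k=1}^tT_{d_k}\Big(1-\Big(1-\cos\frac{\pi}{2d_k}\Big)\frac wk\Big).$$

Then $Q(0)=1$, $Q(1)=\dots=Q(t)=0$, $|Q|\le1$ on $[0,\nu]$, and $\deg Q\le3\sqrt{\nu t}$.

Take $\tau$ from (C2) with $(\alpha,\beta,\eta)=(t,\nu,2^{-t})$. With $w=\sum_{h\in S}x_h$, put $p=Q(w)^2\tau(w)^2$ and $q_h=(1-p)/w$. Both are polynomials in $w$ that are nonnegative on $[0,\nu]$.

Write $Q^2(2^{-t}-\tau^2)=\binom{w-1}t\chi(w)$, where $\chi\ge0$ on $[t+1,\nu]$. On $\mathbb B^n$, the polynomial $x_h\binom{w-1}t$ is the sum of the products of $x_h$ with $t$ other variables of $S$. Where such a product is one, $w$ equals $t+1$ plus the sum of the remaining variables. So each product times $\chi(w)$ is a sum of squares of the required degree. Hence $x_hp\preceq2^{-t}x_hQ(w)^2\preceq2^{-t}$. □

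The next proposition replaces a branching step. Think of $q_jx_j$ as the event that a one is found at $j$, and of $p$ as the event that none is found. The loss from overlooking a one is paid for by the slack that zeros create when a one is found above them.

**Proposition 5.3** *Let $U=\{m,\dots,e\}\subseteq\{1,\dots,n\}$ and $H_j=\sum_{m\le h<j}\Delta_h(1-x_h)$. There are $p,q_j\succeq0$ such that*

$$p+\sum_{j\in U}q_jx_j=1\qquad\text{and}\qquad p\,\Delta_jx_j\preceq q_jx_jH_j\quad(j\in U),$$

*all in degree $O(\gamma\log n)$.*

*Proof.* Put $b_j=a_j-a_{m-1}$. If $b$ grows by a factor of at least $2^\beta$ at each step of a sequence in $U$, then

$$\text{the sequence has at most }(\gamma+1)\lceil(\gamma+1)/\beta\rceil\text{ terms.} \tag{7}$$

Otherwise, taking every $\lceil(\gamma+1)/\beta\rceil$th term would give $\gamma+2$ indices satisfying (2) with $\gamma+1$ in place of $m$.

*Step 1: an estimate with polynomial loss.* Let $K$ be the least positive integer with $(2^K-1)\log n\ge\gamma+1$. Then $K\le n$ and $K=O(\log n)$.

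For $\ell=1,\dots,K$ and $t=2^\ell$, construct $S_\ell\subseteq U$ greedily. Its first element is $m$. The successor of $h$ is the first $h'>h$ with $\Delta_{h'}\ge n^t\Delta_h$. If $h$ is the last element of $S_\ell$ not exceeding $j$, then

$$b_j\le n^{t+1}\Delta_h. \tag{8}$$

Each $h\in S_\ell$ has $b_h\le n\Delta_h$, so $b$ grows by a factor of at least $n^{t-1}$ along $S_\ell$. By (7), $|S_K|\le\gamma+1$, and $|S_\ell|=O(\gamma^2/(t\log n))$ for $\ell<K$.

Proposition 5.2 now gives polynomials $p_\ell$ of degree $O(\gamma)$ with $x_hp_\ell\preceq n^{-2^{\ell+1}}$ for $h\in S_\ell$, $\ell<K$, and with $x_hp_K=0$ for $h\in S_K$. Put $p'=p_1\cdots p_K$. Telescoping the product gives $1-p'=\sum_{j\in U}q'_jx_j$ with $q'_j\succeq0$, and also $p'\preceq p_\ell$ for every $\ell$. All these relations have degree $O(\gamma\log n)$.

Fix $j$, and let $h_\ell$ be the last element of $S_\ell$ not exceeding $j$. Multiply the identity

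$$1=\sum_{\ell=1}^K(1-x_{h_\ell})\prod_{k<\ell}x_{h_k}+\prod_{k\le K}x_{h_k}$$

by $p'$. The last term vanishes, and we obtain

$$p'\preceq(1-x_{h_1})+\sum_{\ell=2}^Kn^{-2^\ell}(1-x_{h_\ell}).$$

For $m\le h\le j$ we have $\Delta_hx_j(1-x_h)\preceq x_jH_j$. Together with (8), this gives

$$b_jx_jp'\preceq Kn^3x_jH_j\preceq n^4x_jH_j. \tag{9}$$

*Step 2: removing the loss.* Put $w_j=\Delta_j/b_j$, $W=\sum_{j\in U}w_jx_j$ and $L=\sum_{j\in U}w_j$, so that $1\le L\le n$. Cut $U$ greedily into intervals, starting a new one when $b$ has at least doubled since the start of the current one. Each interval contributes at most two to $L$. So (7) gives $L\le2(\gamma+1)^2$.

Take $\tau$ from (C2) with $(\alpha,\beta,\eta)=(\frac12,L,\frac14n^{-3})$. Its degree is $O(\gamma\log n)$. Put $\varphi=\tau^2$ and $\psi(w)=(1-\varphi(w))/w$. We claim that on $[0,L]$

$$\psi\ge2\varphi+\frac1{2n},\qquad 2(1-w)\varphi\ge\varphi-\frac1{8n^5}. \tag{10}$$

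For $w\le\frac12$, convexity gives $\tau\le1-\frac32w$, and hence $(1+2w)\varphi\le1-w$. For $w\ge\frac12$ we have $(1+2w)\varphi\le3n\eta^2\le1-\frac w{2n}$. This proves the first inequality. The second says that $(2w-1)\varphi\le2n\eta^2$, which holds on both ranges.

Define $p=\varphi(W)p'$ and $q_j=w_j\psi(W)+\varphi(W)q'_j$. Then $p+\sum_jq_jx_j=1$. Since $b_jw_h\ge\Delta_h$ for $h\le j$,

$$x_jH_j=x_j\Big(b_j-\sum_{m\le h\le j}\Delta_hx_h\Big)\succeq b_jx_j(1-W).$$

Using this, (10) and $p'\preceq1$, we get

$$
\begin{aligned}
q_jx_jH_j&\succeq w_j\Big(2\varphi(W)p'+\frac1{2n}\Big)x_jH_j\\
&\succeq2(1-W)\varphi(W)\,p'\Delta_jx_j+\frac{w_j}{2n}x_jH_j\\
&\succeq p\,\Delta_jx_j+w_j\Big(\frac{x_jH_j}{2n}-\frac{b_jx_jp'}{8n^5}\Big).
\end{aligned}
$$

The last term is a sum of squares by (9). □

**Theorem 5.4** *The Lasserre rank of (1) is $\Omega(\gamma)$ and $O(\gamma\log^2n)$.*

*Proof.* The lower bound follows from Theorem 5.1, since the rank is positive. For the upper bound, define

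$$f_{i,e}=x_i\Big(z-a_i-\sum_{i<j\le e}\Delta_jx_j\Big),\qquad0\le i\le e\le n.$$

Then $f_{i,i}=x_ig_i$ and $f_{0,n}=z-s$. For $i<e$, apply Proposition 5.3 with $m=i+\lceil(e-i)/2\rceil$. Expanding $f_{i,e}=(p+\sum_jq_jx_j)f_{i,e}$ gives

$$f_{i,e}=p\,f_{i,m-1}+x_i\sum_{j=m}^eq_jf_{j,e}+x_i\sum_{j=m}^e\Big(q_jx_j\sum_{i<h<j}\Delta_h(1-x_h)-p\,\Delta_jx_j\Big).$$

The last sum is a sum of squares in degree $O(\gamma\log n)$. The index intervals of $f_{i,m-1}$ and $f_{j,e}$ are at most half as long as that of $f_{i,e}$. After at most $1+\log n$ levels of recursion we obtain (4), with all multipliers sums of squares of polynomials in $x$ of degree $O(\gamma\log^2n)$. □

Step 2 with $U=\{i+1,\dots,n\}$ shows that $\lambda\le2(\gamma+1)^2$, and (2) gives $\gamma\le2\lambda$. So $\gamma$ always lies between constant multiples of $\sqrt\lambda$ and $\lambda$. Table 1 shows that both extremes occur.

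## 6 The case of bipartite conflict graphs

We first extend [1, Theorem 3.6] to bipartite graphs by standard threshold rounding.

**Proposition 6.1** *If $G$ is bipartite, then LMVP and the star inequalities describe $conv(\mathrm{MVP})$.*

*Proof.* Let $(x,y)$ satisfy these inequalities, and let $\theta$ be uniform in $(0,1)$. For a binary vertex on the first side of $G$, set $\bar x_i=1$ if and only if $\theta<x_i$. On the second side, set $\bar x_i=1$ if and only if $\theta>1-x_i$. Put $\bar y_k=u_k-\max_ia_{ik}\bar x_i$, an empty maximum being zero. Then $(\bar x,\bar y)\in\mathrm{MVP}$ and $\mathbb E\bar x=x$.

All neighbors of $k$ lie on one side, so

$$u_k-\mathbb E\bar y_k=\int_0^\infty\max\{x_i:a_{ik}\ge t\}\,dt.$$

For each $t$ choose a maximizer of largest weight, breaking further ties in a fixed order. The integral is the function $s(x)$ of the star on the chosen vertices, so $\mathbb E\bar y_k\ge y_k$. Decreasing a continuous variable toward zero preserves membership in $conv(\mathrm{MVP})$, and the result follows. □

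Let $n_k$ be the number of distinct weights at $k\in M$. When $n_k\ge2$, let $\lambda_k$ and $\gamma_k$ be the parameters of their increasing list. If $G$ is bipartite and no $n_k$ exceeds one, LMVP has rank zero [1, Theorem 3.2]. The next theorem covers all other bipartite instances.

**Theorem 6.2** *Let $G$ be bipartite, and take maxima over the vertices $k$ with $n_k\ge2$, assuming there is one.*

1. *The BCC, LS and LS$_+$ ranks of LMVP are $\Theta\big(\max_k(\lambda_k+\log n_k)\big)$.*
2. *The same holds for the SA rank if $u_k\ge2\max_ia_{ik}$ for every $k$.*
3. *The Lasserre rank of LMVP is $\Omega(\max_k\gamma_k)$ and $O(\max_k\gamma_k\log^2n_k)$.*

*Proof.* Deleting weights from a list does not increase $\gamma$. It does not increase $\lambda$ either, because for $i\le j<j'$

$$\frac{a_{j'}-a_j}{a_{j'}-a_i}\le\sum_{j<h\le j'}\frac{\Delta_h}{a_h-a_i}.$$

The derivation of a star inequality from its own polytope $P$ remains valid for LMVP. So the upper bounds follow from Proposition 6.1, (3), and Theorems 3.6 and 5.4.

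For the lower bounds, fix $k$ and choose one neighbor of each weight. These neighbors are independent. Set all variables other than these and $y_k$ to zero. Every constraint of LMVP then becomes a constraint of $P$, or a nonnegative combination of a constant and a bound. Hence each point of a relaxation of $P$, extended by zeros, lies in the corresponding relaxation of LMVP. Now apply Theorems 3.6, 4.2 and 5.4. □

## 7 Extensions

Two gaps remain for a single star. The bounds on the Lasserre rank differ by a factor $O(\log^2n)$, and we do not know its exact order even for $a_j=2^j$. When $a_n\le u<2a_n$, the Sherali–Adams rank is determined only up to a constant factor and an additive $O(\log n)$. The example in Section 4 shows that in this range the distances $u-a_j$ also matter.

The proof of Theorem 6.2 shows that our upper bounds hold for star inequalities in every mixed conflict graph. The lower bounds hold whenever the binary vertices of the star are independent. Nonbipartite graphs have further facets, such as lifted mixed clique inequalities. It would be interesting to know whether the rank of the whole polytope can be bounded in terms of the parameters above and the rank of an associated vertex packing problem.
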